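# A Gang of Adversarial Bandits among Lurkers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial $K$-armed bandits played over $T$ trials by the members of an $N$-user social network. Many members may be *lurkers*, who contribute links but never request a recommendation. A learner that was told the active users in advance could eliminate the lurkers by Kron reduction, and pay only for the dispersion of the comparator on the reduced network. We ask what is lost when the active users are not announced. We prove that one random spanning tree of the full network serves every reduction: any labeling of any set of users extends to the tree with an expected cut at most four times its resistance weighted cutsize in the reduced network. As a result, the dispersion $\Psi$ in the regret bounds of the GABA algorithms can be replaced by a smaller quantity $\Psi^*$, with no change in running time. There are unweighted networks on which $\Psi^*\le 3$, while $\Psi=\Omega(N)$ however the lurkers are labeled. We also obtain $\sqrt T$ regret, in polylogarithmic time per trial, against large-margin policies for the graph Laplacian kernel. The only remaining dependence on $N$ is logarithmic. It is necessary for adversarial arrivals and can be removed for exchangeable ones.

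## 1 Introduction

A recommender system that runs on a social network typically serves a small part of it. The other members still matter, since two customers may be related only through friends who never use the service. Those friends incur no loss, however, so a performance guarantee should not depend on which actions are assigned to them.

The guarantees of Herbster, Pasteris, Vitale and Pontil [1] do depend on this. Their algorithms GABA-I and GABA-II order the users by a depth-first visit of a random spanning tree. The regret then scales with the dispersion $\Psi$ of a labeling of the *whole* network. Even the most favorable labeling of the lurkers can have dispersion linear in $N$.

Electrical network theory has a canonical way to remove vertices while keeping the connections they provide. The *Kron reduction* onto a set $S$ is the network on $S$ with the same effective resistances. If the active set $S$ were known, one could run GABA on this network. But the reduction depends globally on $S$, and $S$ is known only after the last trial. Can a learner that does not know who will show up match the guarantee of one that does?

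**Contributions.** We show that it can, up to a constant and the replacement of $|S|$ by $N$ inside the logarithms. The main result is an inequality for random spanning trees (Theorem 3), which compares a tree of the full network with an arbitrary Kron reduction. It holds for all weights and any number of labels, and it comes with a Poisson-type tail. We use it to improve the bounds of [1], by a factor as large as $\sqrt{N/\ln N}$, and to derive margin bounds. We then treat adversarial, exchangeable and adaptive arrivals.

**Outline of Main Results.** The network $\mathcal G$ is a connected undirected graph on $[N]$ with weights $\omega_{u,v}\ge0$, and it is known to Learner. Before play, Nature fixes users $u_1,\dots,u_T$ and loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$, where $K\ge2$. On trial $t$:

1. Learner is shown $u_t$.
2. Learner picks $a_t\in[K]$.
3. Learner incurs and observes $\ell_{t,a_t}$.

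The *active set* is $S:=\{u_1,\dots,u_T\}$. The regret against $y:[N]\to[K]$ is
$$R(y):=\mathbb E\Big[\sum_{t\in[T]}\ell_{t,a_t}\Big]-\sum_{t\in[T]}\ell_{t,y(u_t)} .$$
With tuned parameters, the bound of [1] for GABA-I is
$$R(y)\in\mathcal O\Big(\sqrt{\Psi KT\ln(eKN/\Psi)}\Big).\tag{1}$$
We prove (Theorem 5) that
$$R(y)\in\mathcal O\Big(\sqrt{\Psi^* KT\ln(eKN/\Psi^*)}\Big).\tag{2}$$
The *Kron dispersion* $\Psi^*$, defined in (4), depends on $y$ only through its values on $S$. It is at most $\Psi$, and it is also at most the dispersion of $y$ in the Kron reduction onto $S$.

**Related Work.** Linearizing a spanning tree for online prediction is due to [3]. The analysis by the resistance weighted cutsize and its robust form is developed in [4] and carried over to bandits in [1]. These analyses fix a labeling of all vertices and then draw the tree. In ours, the labels of the lurkers depend on the tree.

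Mistake bounds in terms of Laplacian energy and resistance covers are known for full-information binary classification [5, 6]. In [4] they are presented as an alternative parametrization. Proposition 2 shows that $\Psi^*$ is bounded in these terms as well, so that a random spanning tree enjoys both kinds of guarantee.

Pasteris, Hicks and Mavroudis [7] remark that GABA needs its contexts in advance. Their algorithm CBNN needs no such knowledge, and its regret depends on how often the comparator disagrees with the nearest earlier context. Proposition 1 shows that this count can be polynomially larger than $\Psi^*$.

For Kron reduction see [8]. It is known to preserve the law of the tree edges that lie *inside* the retained set, a fact that underlies fast samplers [9, 10]. We need to control connections through the *eliminated* vertices, and their law is not preserved. We also use the negative dependence of spanning trees [11, 12].

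**Notation.** We write $[m]:=\{1,\dots,m\}$, and $[\![\cdot]\!]$ for an indicator. The weighted degree of $u$ is $d(u)$, and $r(u,v)$ is the effective resistance in $\mathcal G$. The law of the weighted random walk started at $u$ is $\mathbb P_u$. A *random spanning tree* (RST) is drawn with probability proportional to the product of its edge weights. For a graph $\mathcal H$, we let $\mathrm{cut}_{\mathcal H}(z)$ be the number of edges whose ends are labeled differently by $z$. When running GABA we take $N$ to be a power of two, adding pendant lurkers if needed.

## 2 Modeling Lurkers by Kron Reduction

### 2.1 Conceptual Tools

For nonempty $A\subseteq[N]$, the Kron reduction $\mathcal G_A$ has vertex set $A$ and weights
$$\omega^A_{u,v}:=d(u)\,\mathbb P_u[\text{the first visit to $A$ after time $0$ is at $v$}]\qquad(u\ne v).$$
These weights are symmetric. The Laplacian of $\mathcal G_A$ is the Schur complement of that of $\mathcal G$, and effective resistances between vertices of $A$ are unchanged. The resistance weighted cutsize of $z:A\to[K]$ in $\mathcal G_A$ is therefore
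$$\Phi_A(z):=\sum_{\{u,v\}\subseteq A}\omega^A_{u,v}\,r(u,v)\,[\![z(u)\ne z(v)]\!].\tag{3}$$
It equals the expected cut of $z$ in an RST of $\mathcal G_A$. The dispersion of [1] is
$$\Psi(y):=1+\min_{z:[N]\to[K]}\Big(\Phi_{[N]}(z)+|\{u\in[N]:z(u)\neq y(u)\}|\Big).$$
We define the Kron dispersion by minimizing over the reduction as well:
$$\Psi^*(y,S):=1+\min_{\emptyset\neq A\subseteq[N],\ z:A\to[K]}\Big(\Phi_A(z)+|\{u\in S: u\notin A\text{ or }z(u)\ne y(u)\}|\Big).\tag{4}$$
Three choices of $A$ give immediate bounds.

- $A=[N]$ gives $\Psi^*(y,S)\le\Psi(y')$ for every $y'$ that agrees with $y$ on $S$.
- $A=S$ shows that $\Psi^*(y,S)$ is at most the dispersion of $y|_S$ in $\mathcal G_S$.
- A single active user gives $\Psi^*(y,S)\le|S|$.

The first inequality can be very loose, as two communities with mutual acquaintances show.

**Proposition 1.** *Let $\mathcal G$ consist of two unit-weight cliques $\{v_1,\dots,v_n\}$ and $\{v'_1,\dots,v'_n\}$, $n\ge2$, and lurkers $x_1,\dots,x_n$. Each $x_i$ is joined to $v_i$ and to $v_i'$ with weight $2w$. Let $S$ be the union of the cliques. Let $y$ equal $1$ on one clique and $2$ on the other, with arbitrary values on the lurkers. Then*
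$$\Psi^*(y,S)\le 2w+2\qquad\text{and}\qquad\Psi(y)\ge n/2 .$$
*If $w=\sqrt n$, then in every arrival order at least $n$ users are labeled differently from their nearest earlier user. This holds both in the resistance metric and in the shortest-path metric with edge lengths $1/\omega$.*

For $w=1/2$ the graph is unweighted. The bound (1) is then at least of order $\sqrt{NKT}$, as for independent bandits, whereas (2) is $\mathcal O(\sqrt{KT\ln(KN)})$. For $w=\sqrt n$, the bound (2) is polynomially smaller than both (1) and the nearest neighbour bound of [7].

The Kron dispersion also captures gradual changes of preference across the network. For a score function $f:[N]\to\mathbb R^K$, define the energy
$$\mathcal E(f):=\sum_{\{u,v\}}\omega_{u,v}\|f(u)-f(v)\|_2^2 .$$
Let $y_f(u)$ be an action of highest score at $u$. Let $b_\gamma(f)$ be the number of active users whose two highest scores differ by less than $\gamma$. Let $c(\rho)$ be the least number of sets of resistance diameter at most $\rho$ into which $S$ can be partitioned.

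**Proposition 2.** *For all $f$, $\gamma>0$ and $\rho\ge0$,*
$$\Psi^*(y_f,S)\le c(\rho)+\frac{\rho\,\mathcal E(f)}{\gamma^2}+b_\gamma(f).\tag{5}$$

For example, the $n\times n$ grid has resistance diameter $\mathcal O(\ln n)$. Suppose two groups of active users, each with its own action, are separated by a vertical strip of lurkers of width $\Omega(n)$. A linear ramp across the strip has constant energy, so $\Psi^*\in\mathcal O(\ln n)$.

### 2.2 One Embedding for Every Reduction

For a spanning tree $\mathcal T$ of $\mathcal G$ and $z:A\to[K]$, define
$$\kappa_{\mathcal T}(z):=\min\{\mathrm{cut}_{\mathcal T}(\tilde z)\ :\ \tilde z:[N]\to[K],\ \tilde z|_A=z\}.$$
This is the least number of tree edges whose removal separates the label classes. The following is our main result.

**Theorem 3.** *Let $\mathcal T$ be an RST of $\mathcal G$. For every nonempty $A\subseteq[N]$ and every $z:A\to[K]$,*
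$$\mathbb E[\kappa_{\mathcal T}(z)]\le4\,\Phi_A(z).$$
*Moreover, $\mathbb E[\lambda^{\kappa_{\mathcal T}(z)}]\le\exp\big(4(\lambda-1)\Phi_A(z)\big)$ for every $\lambda\ge1$.*

Taking $\lambda=e$ shows that $\kappa_{\mathcal T}(z)\le7\Phi_A(z)+\ln(1/\delta)$ with probability at least $1-\delta$. By Proposition 1, no extension of $z$ chosen before the tree is drawn can give such a bound.

As in [1], let $\mathcal L$ be the line graph that lists the users in the order of a depth-first visit of $\mathcal T$.

**Lemma 4.** *For all $y$ and $S$ there is a labeling $y_{\mathcal T}:[N]\to[K]$, depending on $\mathcal T$, that agrees with $y$ on $S$ and satisfies*
$$\mathbb E[\mathrm{cut}_{\mathcal L}(y_{\mathcal T})]\le8\big(\Psi^*(y,S)-1\big).$$

## 3 Predicting among Lurkers

The labelings $y$ and $y_{\mathcal T}$ have the same loss on every trial. So Learner competes with $y$ as soon as it competes with the labelings that have few cuts on $\mathcal L$. It never needs to compute a reduction.

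**Theorem 5.** *Let $\psi\in[1,N]$. Run GABA-I or GABA-II on $\mathcal G$ with the parameters given in Appendix E.1, which depend only on $\psi,K,N,T$. For every sequence of users and losses, and every $y$ with $\Psi^*(y,S)\le\psi$,*
$$R(y)\le6\sqrt{\psi KT\ln\frac{eKN}{\psi}}\qquad\text{for GABA-I},$$
$$R(y)\le6\sqrt{\psi KT\ln\frac{eN}{\psi}\,\ln\frac{eKN}{\psi}}\qquad\text{for GABA-II}.$$

The per-trial times remain $\mathcal O(K\ln N)$ and $\mathcal O(\ln K\ln N)$. As in [1], the tuning needs an upper bound $\psi$ on the dispersion. No other information about $S$ is used. Proposition 2 now gives a margin bound.

**Corollary 6.** *GABA-II, tuned with $\psi$, has $R(y_f)\le6\ln(eKN)\sqrt{\psi KT}$ for every $f$ such that the right side of (5) is at most $\psi$ for some $\gamma$ and $\rho$.*

The comparison here is with the actual loss of the policy $y_f$. No surrogate loss appears, and the losses need have no relation to the scores $f$.

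## 4 How the Users Arrive

### 4.1 Adversarial and Exchangeable Arrivals

A learner that knew $S$ could run GABA on $\mathcal G_S$ and have $|S|$ in place of $N$ inside the logarithms. This difference cannot be removed in general. Nor can the polynomial part of Theorem 5 be improved.

**Proposition 7.** *The following hold for every algorithm.*

1. *On every network, for each integer $s\le\min\{N,T/K\}$, some instance has $\Psi^*(y,S)\le s$ and $R(y)\in\Omega(\sqrt{sKT})$.*
2. *On the path with $N=2^h$ vertices, for $K=2$ and $T\ge h$, some instance has $|S|\le h$, $\Psi^*(y,S)\le2$ and $R(y)\in\Omega(\sqrt{T\ln N})$.*

The second instance relies on the order of arrival. For i.i.d. users, and more generally exchangeable ones, the number of lurkers does not enter the regret bound.

**Corollary 8.** *Let $(u_1,\dots,u_T)$ be exchangeable. Let the users and losses be independent of Learner's randomness. Given $\psi$, CBNN [7] run along $\mathcal L$ has expected regret $\widetilde{\mathcal O}(\sqrt{\psi KT})$ against every fixed $y$ with $\mathbb E[\Psi^*(y,S)]\le\psi$. The hidden factors are polylogarithmic in $K$ and $T$ only.*

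### 4.2 Adaptive Arrivals

In Theorem 3 the pair $(A,z)$ must not depend on the tree. To see this, join vertices $p$ and $q$ with weight $n^2$. Join each of $n$ further vertices to $p$ with weight $1$ and to $q$ with weight $n^{-1/2}$. With high probability the tree contains $\{p,q\}$, and the set $D$ of leaves attached to $q$ has size $\Theta(\sqrt n)$. Give $q$ one label and $D\cup\{p\}$ another. Then $\kappa_{\mathcal T}(z)=|D|+1$, while $\Phi_A(z)\le1+2|D|/\sqrt n\in\mathcal O(1)$.

Using several trees restores the guarantee, even when participation reacts to past recommendations.

**Corollary 9.** *Given $\psi\ge1$ and $\delta\in(0,1/2)$, there is an algorithm, with per-trial time polynomial in $N$, $K$ and $\ln(1/\delta)$, that has the following guarantee against adaptively chosen users and losses. With probability at least $1-2\delta$, simultaneously for all $y$ with $\Psi^*(y,S)\le\psi$,*
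$$\sum_{t\in[T]}\big(\ell_{t,a_t}-\ell_{t,y(u_t)}\big)\in\mathcal O\Big(\sqrt{KT\big(\psi\ln(KN)+\ln(1/\delta)\big)}\Big).$$

## 5 Conclusion

We asked whether a gang of bandits needs to know which of its members will take part. A random spanning tree drawn without this knowledge separates any labeled set of users almost as cheaply as a tree drawn from the reduction onto that set. The regret of the GABA algorithms is therefore governed by the best reduction in hindsight.

The best constant in Theorem 3 lies between $1$ (take $A=[N]$) and $4$, and we do not know whether it is $1$. We also leave open whether Corollary 9 can be achieved in polylogarithmic time per trial.

# Technical Appendices

## A Synopsis

The proof of Theorem 3 has four steps.

1. Give each label the region from which a random walk is more likely than not to meet that label first. The regions are disjoint. It suffices to count, within each region, the pieces of the tree that contain a labeled vertex.
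2. Identify everything outside a region to a single root. This can only increase the count, in distribution.
3. Eliminate the unlabeled vertices of the region one at a time. Each elimination again increases the count in distribution (Lemma 10). At the end, the count is the degree of the root.
4. Bound the expected degree of the root by twice the part of $\Phi_A(z)$ that involves this label (Lemma 12).

Appendix B lists the standard facts we use. Appendix C proves the propositions of Section 2, Appendix D the embedding results, and Appendix E the statements about regret.

## B Conventions

All networks are finite and connected. Loops are discarded. Parallel edges may be merged by adding their weights, which does not affect the law of the adjacency relation of an RST. Facts F1–F3 can be found in [8, 13]. Fact F4 goes back to [11]; see [12, Section 6].

**F1 (Kirchhoff).** An edge $\{u,v\}$ belongs to the RST with probability $\omega_{u,v}r(u,v)$. These probabilities sum to the number of vertices minus one.

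**F2 (Thomson, Rayleigh).** The resistance $r(u,v)$ is the least energy of a unit flow from $u$ to $v$. It is a metric, and it does not increase when vertices are identified.

**F3 (Kron reduction).** The network $\mathcal G_A$ is obtained by eliminating the vertices outside $A$ one at a time. To eliminate $x$, delete it and add an edge of weight $\omega_{x,u}\omega_{x,v}/d(x)$ between each pair $u\ne v$ of its neighbours. Reduction preserves effective resistances. The energy of $f|_A$ in $\mathcal G_A$ is at most the energy of $f$ in $\mathcal G$.

**F4 (Negative dependence).**

(a) Let $g_1,\dots,g_m$ be nonnegative functions of the RST that depend on pairwise disjoint sets of edges. If they are all increasing, or all decreasing, then $\mathbb E[\prod_ig_i]\le\prod_i\mathbb E[g_i]$.

(b) An RST of a network stochastically dominates, as a set of edges, an RST of any network obtained from it by identifying vertices.

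**F5 (Weighted Cayley formula).** Summing over all trees $\tau$ on $\{0,\dots,k\}$,
$$\sum_\tau\prod_{\{i,j\}\in\tau}\alpha_i\alpha_j=\Big(\prod_j\alpha_j\Big)\Big(\sum_j\alpha_j\Big)^{k-1}.$$

## C Dispersion Proofs

### C.1 Proof of Proposition 1

By F3, $\mathcal G_S$ consists of the two cliques and the edges $\{v_i,v'_i\}$, each of weight $w$. Send a unit flow from $v_i$ to $v_i'$, with $1/n$ on the direct edge and $1/n$ on each path $v_i,v_j,v'_j,v'_i$. Its energy is at most $2/n+1/(nw)$. Hence $\Phi_S(y|_S)\le nw\,(2/n+1/(nw))=2w+1$, which gives the first claim.

Now take any $z:[N]\to[K]$ and any $i$. Either $z$ differs from $y$ at $v_i$ or $v'_i$, at a cost of at least $1$, or one of the two edges at $x_i$ is cut. Identifying all vertices other than $x_i$ shows that $r(x_i,v)\ge1/(4w)$ for every $v\neq x_i$. So a cut edge at $x_i$ costs at least $1/2$. Summing over $i$ gives $\Psi(y)\ge n/2$.

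Let $w=\sqrt n$. It suffices to show that $v_i$ and $v_i'$ are each other's unique nearest active user, since the later of the two to arrive then disagrees with its nearest earlier user. Their shortest-path distance is $1/w<1$, and every other active user is at distance at least $1$.

For resistances, split vectors on $S$ into parts that are symmetric and antisymmetric under swapping the cliques. The Laplacian of $\mathcal G_S$ acts on these as $nI-J$ and $(n+2w)I-J$, where $J$ is the all-ones matrix. For $i\ne j$ this gives
$$r(v_i,v_i')=\frac1{nw}+\frac{2-2/n}{n+2w},\qquad r(v_i,v_j)=\frac1n+\frac1{n+2w},$$
$$r(v_i,v'_j)=\frac1n+\frac1{nw}+\frac{1-2/n}{n+2w}.$$
The second exceeds the first by $\frac{2w^2-n}{nw(n+2w)}>0$. The third exceeds the first by $\frac1n-\frac1{n+2w}>0$. ∎

### C.2 Proof of Proposition 2

Let $A$ be the set of active users whose two highest scores differ by at least $\gamma$. If $A$ is empty then $\Psi^*\le|S|=b_\gamma(f)$. Otherwise let $z:=y_f|_A$.

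Suppose $z(u)=a\ne a'=z(v)$, and put $\Delta:=f(u)-f(v)$. Then $\Delta_a-\Delta_{a'}\ge2\gamma$, so $\|\Delta\|_2^2\ge2\gamma^2$. By F3, applied to each coordinate of $f$, the cut edges of $\mathcal G_A$ have total weight at most $\mathcal E(f)/(2\gamma^2)$.

Partition $A$ into $c'\le c(\rho)$ nonempty sets of resistance diameter at most $\rho$. Choose one vertex from each, and identify the chosen vertices in $\mathcal G_A$. Let $r'$ be the resulting resistance. By F2, $r'\le r$ and $r'\le2\rho$. By F1,
$$\sum_{\{u,v\}\subseteq A}\omega^A_{u,v}\big(r(u,v)-r'(u,v)\big)=c'-1,$$
and every term is nonnegative. Therefore
$$\Phi_A(z)\le c'-1+\sum_{\{u,v\}\subseteq A}\omega^A_{u,v}r'(u,v)[\![z(u)\ne z(v)]\!]\le c(\rho)-1+\frac{\rho\,\mathcal E(f)}{\gamma^2}.$$
Substituting into (4) completes the proof. ∎

## D Embedding Proofs

### D.1 Eliminating a Vertex

Let $\mathcal H$ be a network with a root $o$ and a nonempty set $M$ of *marked* vertices, where $o\notin M$. Let $X(\mathcal H)$ be the number of components that contain a marked vertex after $o$ is deleted from an RST of $\mathcal H$.

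**Lemma 10.** *Let $\mathcal H'$ be obtained from $\mathcal H$ by eliminating a vertex $x\notin M\cup\{o\}$. Then $X(\mathcal H')$ stochastically dominates $X(\mathcal H)$.*

*Proof.* Write $d:=d(x)$ and $p_v:=\omega_{x,v}/d$, so that $\sum_vp_v=1$. The network $\mathcal H'$ consists of the *old* edges of $\mathcal H-x$ and *new* edges $\{u,v\}$ of weight $dp_up_v$. We keep old and new edges distinct.

Fix a spanning forest $F$ of $\mathcal H-x$, with components $C_0,\dots,C_k$ and $o\in C_0$. Let $\omega(F)$ be the product of its weights, and put $\alpha_j:=\sum_{v\in C_j}p_v$.

A spanning tree of $\mathcal H$ with old edges $F$ joins $x$ to one vertex of each $C_j$. These trees have total weight
$$\omega(F)\,d^{k+1}\prod_j\alpha_j.$$
A spanning tree of $\mathcal H'$ with old edges $F$ is given by a tree $\tau$ on $\{0,\dots,k\}$, together with one new edge between $C_i$ and $C_j$ for each $\{i,j\}\in\tau$. By F5, these trees have total weight
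$$\omega(F)\,d^{k}\prod_j\alpha_j.$$
The ratio of the two totals does not depend on $F$. So $F$ has the same law in both networks, and we condition on a value of $F$ of positive probability.

Let $\nu_j$ be the distribution $p_v/\alpha_j$ on $C_j$. In $\mathcal H$, the neighbour $v_0$ of $x$ in $C_0$ has law $\nu_0$. In $\mathcal H'$, given $\tau$, the ends of the edge representing $\{i,j\}\in\tau$ are independent with laws $\nu_i$ and $\nu_j$.

Let $m$ be the number of components of $C_0-o$ that contain a marked vertex, and let $D$ be their union. These components remain distinct in either tree once $o$ is deleted, since joining two of them would close a cycle through $o$. If none of $C_1,\dots,C_k$ contains a marked vertex, both counts equal $m$.

Otherwise, fix $j\ge1$ such that $C_j$ contains a marked vertex. In the tree of $\mathcal H$, the set $\{x\}\cup C_1\cup\dots\cup C_k$ is connected and is attached to $C_0$ only at $v_0$. Thus
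$$X(\mathcal H)=m+[\![v_0\notin D]\!],$$
including in the case $v_0=o$.

In the tree of $\mathcal H'$, let $v_0'$ be the vertex at which the path from $C_j$ to $o$ enters $C_0$. The edge of $\tau$ used for this entry is determined by $\tau$, so $v_0'$ has law $\nu_0$. If $v'_0\notin D$, then after $o$ is deleted the component containing $C_j$ is disjoint from $D$. Thus
$$X(\mathcal H')\ge m+[\![v'_0\notin D]\!].$$
Since $v_0$ and $v_0'$ have the same law, the lemma follows. □

**Lemma 11.** *Let $\omega'$ be the weights of the Kron reduction of $\mathcal H$ onto $M\cup\{o\}$, and let $r_{\mathcal H}$ be the resistance in $\mathcal H$. Put $\mu:=\sum_{u\in M}\omega'_{u,o}\,r_{\mathcal H}(u,o)$. Then for all $\lambda\ge1$,*
$$\mathbb E[\lambda^{X(\mathcal H)}]\le e^{(\lambda-1)\mu}.$$

*Proof.* By F3 and repeated use of Lemma 10, we may replace $\mathcal H$ by its reduction. There every vertex other than $o$ is marked, so $X$ is the degree of $o$ in the tree. By F4(a), F1 and the preservation of resistances,
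$$\mathbb E[\lambda^X]\le\prod_{u\in M}\big(1+(\lambda-1)\,\omega'_{u,o}\,r_{\mathcal H}(u,o)\big)\le e^{(\lambda-1)\mu}.\qquad\square$$

### D.2 The Regions

Fix a nonconstant $z:A\to[K]$. Below, $a$ ranges over the values taken by $z$. Put $A_a:=z^{-1}(a)$ and
$$h_a(v):=\mathbb P_v[\text{the first visit to $A$, counting time $0$, is in $A_a$}].$$
Define
$$U_a:=\{v:h_a(v)>1/2\},\qquad W_a:=[N]\setminus U_a .$$
Since $\sum_ah_a=1$, the regions $U_a$ are pairwise disjoint. Also $A_a\subseteq U_a$ and $\emptyset\ne A\setminus A_a\subseteq W_a$.

Let $\mathcal H_a$ be $\mathcal G$ with $W_a$ identified to a root $o$, and with marked set $A_a$. Let $\mu_a$ be the corresponding quantity from Lemma 11.

**Lemma 12.** $\sum_a\mu_a\le4\Phi_A(z)$.

*Proof.* Fix $a$ and $u\in A_a$. Let $q(u)$ be the probability, for the walk in $\mathcal G$ started at $u$, that its first visit to $A_a\cup W_a$ after time $0$ is in $W_a$. The walks in $\mathcal G$ and $\mathcal H_a$ agree until they leave $U_a$, so $\omega'_{u,o}=d(u)q(u)$.

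On this event, let $x\in W_a$ be the vertex reached. The walk has not visited $A$ strictly between time $0$ and its arrival at $x$. From $x$, its first visit to $A$ lies outside $A_a$ with probability $1-h_a(x)\ge1/2$. By the strong Markov property,
$$\sum_{v\in A\setminus A_a}\omega^A_{u,v}\ \ge\ \tfrac12\,d(u)q(u)=\tfrac12\,\omega'_{u,o}.$$
Every $v\in A\setminus A_a$ is identified with $o$ in $\mathcal H_a$, so $r_{\mathcal H_a}(u,o)\le r(u,v)$ by F2. Hence
$$\mu_a\le2\sum_{u\in A_a}\ \sum_{v\in A\setminus A_a}\omega^A_{u,v}\,r(u,v).$$
Summing over $a$ counts each differently labeled pair twice. □

### D.3 Proof of Theorem 3

If $z$ is constant then $\kappa_{\mathcal T}(z)=0$, so assume it is not. For an edge set $F$, consider the graph on $U_a$ formed by the edges of $F$ with both ends in $U_a$. Let $k_a(F)$ be the number of its components that meet $A_a$.

For $F=\mathcal T$, these components, taken over all $a$, are $k:=\sum_ak_a(\mathcal T)$ disjoint subtrees. They cover $A$, and each contains only one label of $z$. Grow them by repeatedly adding an uncovered vertex to a subtree adjacent to it in $\mathcal T$. This partitions $\mathcal T$ into $k$ subtrees, with exactly $k-1$ edges between them. Giving each subtree its label extends $z$, so
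$$\kappa_{\mathcal T}(z)\le\sum_ak_a(\mathcal T).\tag{6}$$

Each $k_a$ is a decreasing function of the edges inside $U_a$, and these edge sets are disjoint for different $a$. Evaluated on an RST of $\mathcal H_a$, the function $k_a$ equals $X(\mathcal H_a)$. For $\lambda\ge1$ we therefore have
$$\begin{aligned}
\mathbb E[\lambda^{\kappa_{\mathcal T}(z)}]&\le\prod_a\mathbb E[\lambda^{k_a(\mathcal T)}]&&\text{by (6) and F4(a)}\\
&\le\prod_a\mathbb E[\lambda^{X(\mathcal H_a)}]&&\text{by F4(b)}\\
&\le\exp\Big((\lambda-1)\sum_a\mu_a\Big)&&\text{by Lemma 11}\\
&\le\exp\big(4(\lambda-1)\Phi_A(z)\big)&&\text{by Lemma 12.}
\end{aligned}$$
Both sides equal $1$ at $\lambda=1$. Comparing right derivatives there gives $\mathbb E[\kappa_{\mathcal T}(z)]\le4\Phi_A(z)$. ∎

### D.4 Proof of Lemma 4

Let $(A,z)$ attain the minimum in (4), and let $B\subseteq S$ be the set of exceptions counted there. Let $\tilde z$ attain $\kappa_{\mathcal T}(z)$.

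A depth-first walk traverses each tree edge at most twice, and deleting repeated vertices from it creates no additional label changes. So $\mathrm{cut}_{\mathcal L}(\tilde z)\le2\kappa_{\mathcal T}(z)$, as in [3].

Let $y_{\mathcal T}$ equal $y$ on $B$ and $\tilde z$ elsewhere. It agrees with $y$ on $S$, and each relabeled vertex adds at most two cuts on $\mathcal L$. By Theorem 3,
$$\mathbb E[\mathrm{cut}_{\mathcal L}(y_{\mathcal T})]\le8\Phi_A(z)+2|B|\le8(\Psi^*(y,S)-1).\qquad∎$$

## E Regret Proofs

### E.1 Proof of Theorem 5

We use two bounds from [1]. They hold for any fixed order $\mathcal L$ and any comparator with $\Gamma$ cuts on $\mathcal L$. With learning rate $\eta$, the expected regret is at most $Q/\eta+\eta KT/2$, where $Q$ is as follows.

- For GABA-I with model parameter $\phi$ ([1], Theorem 9 with Lemmas 61 and 64),
$$Q=\ln(eK)+2\Gamma\ln\frac1\phi+KN\ln\frac1{1-\phi}.$$
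- For GABA-II ([1], Theorem 9 as applied in Appendix J.8), $Q=m\ln(2KN/m)$. Here $m$ is the number of maximal subtrees of the perfect binary tree over $\mathcal L$ on whose leaves the comparator is constant.

Condition on $\mathcal T$ and $\mathcal L$, and apply these bounds to $y_{\mathcal T}$, which has the same loss as $y$. If $\mathbb E[Q]\le\bar Q$, then the choice $\eta:=\sqrt{2\bar Q/(KT)}$ gives $R(y)\le\sqrt{2\bar QKT}$. By Lemma 4, $\mathbb E[\Gamma]\le8\psi$.

For GABA-I take $\phi:=\psi/(KN)\le1/2$, so that $\ln\frac1{1-\phi}\le2\phi$. Then
$$\mathbb E[Q]\le\ln(eK)+16\psi\ln\frac{KN}\psi+2\psi\le17\psi\ln\frac{eKN}\psi=:\bar Q .$$

For GABA-II, $m-1$ is the number of vertices of the binary tree on whose leaves $y_{\mathcal T}$ is not constant. There are at most $\min\{2^j,\Gamma\}$ of these at depth $j$. Hence
$$\mathbb E[m]\le1+\sum_{0\le j<\log_2N}\min\{2^j,8\psi\}\le1+16\psi+8\psi\log_2\frac N\psi\le17\psi\ln\frac{eN}\psi .$$
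Since $m\ln(\psi/m)\le\psi$, we have $Q\le m\ln(2KN/\psi)+\psi$. Therefore
$$\mathbb E[Q]\le18\psi\ln\frac{eN}\psi\,\ln\frac{eKN}\psi=:\bar Q .$$
In both cases $\sqrt{2\bar QKT}$ is at most the stated bound. ∎

### E.2 Proof of Proposition 7

Both constructions are standard. They draw the instance independently of Learner, so some realization attains the expected regret. Leftover trials repeat the last user and have zero loss.

*Part 1.* By [2, Theorem 5.1], for $n\ge K$ there is a distribution over $n$-trial loss sequences on which every algorithm has expected regret $\Omega(\sqrt{Kn})$ against the best action. Give $s$ distinct users independent copies with $n=\lfloor T/s\rfloor$, and let $y$ assign each its best action. The regret is $\Omega(\sqrt{sKT})$, and $\Psi^*\le|S|=s$.

*Part 2.* We follow [14]. Consider the $N$ threshold labelings $y_\theta(u):=1+[\![u>\theta]\!]$, for $0\le\theta<N$. Each has $\Psi^*\le\Psi\le2$. Play $h$ blocks of $\lfloor T/h\rfloor$ trials. In each block, present the user that splits the surviving thresholds in half, and draw each loss vector uniformly from $\{(0,1),(1,0)\}$. Then keep the half whose action did better in that block.

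Learner's expected loss is $1/2$ per trial of a block. The last surviving threshold beats this by $\Omega(\sqrt{T/h})$ per block in expectation, for a total of $\Omega(\sqrt{Th})$. ∎

### E.3 Proof of Corollary 8

Theorem 3.3 of [7] states the following. Fix losses and indices $n(t)<t$ in advance, with $n(t)$ revealed on trial $t>1$. Then CBNN with parameter $\beta$ has expected regret $\widetilde{\mathcal O}((\beta+Z/\beta)\sqrt{KT})$ against any actions $y_1,\dots,y_T$, where $Z:=1+\sum_{t>1}[\![y_t\ne y_{n(t)}]\!]$.

Take $y_t:=y(u_t)$. Let $n(t)$ be an earlier trial whose user is nearest to $u_t$ among those at or to the left of $u_t$ on $\mathcal L$. If there is none, put $n(t):=1$.

Condition on $\mathcal T$, $\mathcal L$ and the multiset of users. The labeling $y_{\mathcal T}$ divides $\mathcal L$ into $\Gamma+1$ constant intervals, and the arrival order is still exchangeable. If $y_t\ne y_{n(t)}$, then $u_t$ lies strictly to the left of all earlier users in its interval. For a given interval, at most one of the first $t$ trials is strictly leftmost in it. By exchangeability, it is trial $t$ with probability at most $1/t$. Lemma 4 now gives
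$$\mathbb E[Z]\le1+\mathbb E[\Gamma+1](1+\ln T)\le1+8\psi(1+\ln T).$$
Apply the theorem of [7] with $\beta=\sqrt\psi$, conditionally on the users, the losses and $\mathcal L$, and take expectations. ∎

### E.4 Proof of Corollary 9

Draw $m:=\lceil\log_2((K+1)^N/\delta)\rceil$ independent RSTs. For a fixed pair $(A,z)$, Theorem 3 and Markov's inequality show that each tree has $\kappa_{\mathcal T}(z)\le8\Phi_A(z)$ with probability at least $1/2$. There are fewer than $(K+1)^N$ pairs. So with probability at least $1-\delta$, every pair has such a tree.

On this event, the construction of Appendix D.4 applies to all $(y,S)$ with $\Psi^*(y,S)\le\psi$ at once. It shows that $y$ agrees on $S$ with a labeling that has at most $16(\psi-1)$ cuts on one of the $m$ orders. Take one expert for each order and each such labeling, and one further expert that plays uniformly at random. The number of experts is $P\le m(KN)^{16\psi}$.

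By [15, Theorem 2], if the uniform expert is included and $\ln(P/\delta)\le KT$, then EXP4.P has regret at most $6\sqrt{KT\ln(P/\delta)}$ against the best expert, with probability at least $1-\delta$. This holds against an adaptive adversary. If $\ln(P/\delta)>KT$, the same bound is trivial. This proves the regret claim.

In EXP4.P, the update of a deterministic expert on trial $t$ depends only on its action at $u_t$. So the weight of a labeling $y'$ always has the form $\prod_ug(u,y'(u))$, for a table $g$ common to all these experts. For each order, the total weight of the experts recommending a given action can then be computed by dynamic programming over the position, the current action and the number of cuts used. This takes polynomial time. ∎
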